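# The Statistical Price of Determinism in Multi-Objective Learn-to-Defer Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A learn-to-defer system either predicts a label or passes the case to a human expert, often under constraints on fairness or on the expert's workload. The optimal constrained system is in general randomized, and finding the best deterministic one is NP-hard. In this paper, we determine how much data is needed to post-process scores into a deterministic system that is within $\varepsilon$ of the best deterministic one, in the objective and in each of $m$ constraints. The answer is $\Theta(\log(m+1)/\varepsilon^3)$, against $\Theta(\log(m+1)/\varepsilon^2)$ for randomized systems. These bounds are tight up to constants for any fixed number of labels. The lower bound already holds for a single deferral budget, and for demographic parity. The upper bound holds for every input distribution and for arbitrary, possibly non-convex, criteria. For a fixed number of constraints, we attain the optimal rate in polynomial time.

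## 1 Introduction

In medical triage, content moderation and pretrial assessment, a model can leave some of its cases to a human expert. Learn-to-defer (L2D) methods train the classifier and the rule for deferring together [2, 3]. A deployed system usually has further requirements, such as a limit on the expert's workload or equal error rates across groups.

Charusaie and Samadi [1] gave a common framework for these multi-objective problems. They first estimate a set of scores and then post-process them using a generalized Neyman–Pearson lemma ($d$-GNP). They show that the deterministic problem contains the knapsack problem, and for this reason they turn to randomized rules. Their generalization bounds concern a randomized rule under one constraint.

Randomization is often unwelcome in these applications. It treats identical cases differently and makes decisions hard to audit [4]. Indeed, the algorithm of [1] ends by replacing its randomized rule with a deterministic one, a step that the bounds do not cover. The step matters whenever inputs repeat, as they do with categorical features, risk deciles or the leaves of a tree.

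NP-hardness does not tell us what determinism costs a learner. A learner only aims for accuracy $\varepsilon$, and knapsack is easy to approximate. On the other hand, the item sizes in this knapsack are probabilities, which the learner sees only through samples. We show that this second difficulty costs exactly a factor of $1/\varepsilon$ in sample size, for every number of constraints.

Our contributions are the following.

- In Section 3, we show that deterministic post-processing needs $\Omega(\log(m+1)/\varepsilon^3)$ samples, even with exact scores, and on instances where a randomized rule needs no data.
- In Section 4, we prove a repair theorem for knapsack problems with wrongly estimated sizes. It reaches accuracy $\varepsilon$ from sizes with relative error $\sqrt\varepsilon$.
- In Section 5, we use it to obtain a matching upper bound. No sensitivity, margin or interior-point condition is needed.
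- Finally, for fixed $m$, we give a sample-optimal algorithm that runs in polynomial time. We also show that permitting coin flips on just $m+1$ inputs restores the rate $1/\varepsilon^2$.

## 2 Related Works

Finite-sample guarantees for constrained post-processing are given in [1, 5, 6, 7]. These works either randomize the prediction or exclude ties by a continuity assumption. Kalan et al. [8] obtain $n^{-1/2}$ minimax rates for constrained abstention within a VC class. Our benchmark is the set of all deterministic rules, for which we know of no earlier tight bound.

Without atoms, randomization can be removed at no loss [9]. Cotter et al. [4] derandomize by hashing, with an error that depends on the sizes of the atoms. Larsen et al. [10] derandomize label-consistent multi-distribution learning, and Noarov and Roth [11] show that determinism is statistically free for multicalibration and omniprediction. Both results use a prediction that is safe on a heavy atom, namely the majority label or the conditional mean. A knapsack constraint has no such pointwise solution. The closest separation is due to Lu et al. [12]. They find a polynomial cost of determinism for a different task, calibrated multiaccuracy, using a family of tests that grows with $1/\varepsilon$.

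We borrow several tools. The rounding cells come from [11], as does the idea of allowing less randomness on heavier atoms. Our potential argument is in the style of [13], and enumerating the runs of a mistake-bounded procedure follows [14]. Our repair kernel has the form of Schlag's proportional imitation rule [15]. Appendix E uses the cube method [16].

## 3 Problem Setting

Let $X$ be the input, $Y\in\{1,\dots,L\}$ the label, and $M$ the expert's decision. A deferral system takes one of $d=L+1$ actions: it predicts a label or it defers. A *rule* $f$ assigns to each $x$ a distribution $f(\cdot|x)$ on $[d]$. We write deterministic rules as maps $\pi:\mathcal X\to[d]$.

As in [1], conditioning the objective and the $m\ge1$ constraints on $X$ gives *embedding functions* $\psi_0,\dots,\psi_m:\mathcal X\times[d]\to[-1,1]$, after scaling. For accuracy, $\psi_0(x,y)=\Pr(Y=y|x)$ and $\psi_0(x,\text{defer})=\Pr(M=Y|x)$. For a deferral budget on a group $G$, the embedding is $\mathbb 1\{x\in G,\ a=\text{defer}\}$. With $\psi=(\psi_0,\dots,\psi_m)$, put
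$$\psi(x,f)=\sum_a f(a|x)\,\psi(x,a),\qquad V(f)=\mathbb E\,\psi(X,f)\in\mathbb R^{m+1}.$$
The multi-objective L2D problem is
$$\max_f\ V_0(f)\quad\text{s.t.}\quad V_i(f)\le\delta_i,\quad i=1,\dots,m.\tag{1}$$

A post-processor knows $\psi$ and sees $n$ i.i.d. inputs from an unknown distribution $P$. Estimated scores are treated in Section 5. The post-processor may use coins during training, even when its output must be deterministic.

The space $\mathcal X$ is standard Borel, and we identify it with a Borel subset of $[0,1]$. We use this only to order the inputs. Throughout, $\|\cdot\|$ is the maximum norm, $\ell=\log(2m+2)$, $0<\varepsilon\le1/2$, and $C$ denotes sufficiently large absolute constants.

**General criteria.** We allow any function $J:\mathbb R^{m+1}\to[-\infty,\infty]$ as the criterion to be maximized. Let $J^t(y)=\sup_{\|y'-y\|\le t}J(y')$, so that
$$J^{t+u}(y)\ge J^t(y')\quad\text{whenever }\|y-y'\|\le u.\tag{2}$$

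**Definition 3.1.** Let $\mathrm{OPT}_{\rm det}$ be the supremum of $J(V(\pi))$ over deterministic rules. A *deterministic $\varepsilon$-solution* is a deterministic rule $\pi$ with $J^\varepsilon(V(\pi))\ge\mathrm{OPT}_{\rm det}$. We define $\mathrm{OPT}_{\rm rand}$ and *randomized $\varepsilon$-solutions* in the same way, using all rules.

Problem (1) is the case where $J(y)=y_0$ if $y_i\le\delta_i$ for all $i\geq 1$, and $J(y)=-\infty$ otherwise. When it is feasible, an $\varepsilon$-solution loses at most $\varepsilon$ in the objective and exceeds each tolerance by at most $\varepsilon$.

Some slack is unavoidable. With a budget of $1/2$ and two inputs of masses $1/2\pm\gamma$, a deterministic rule can defer only the lighter one. No fixed sample size identifies that input for all $\gamma$.

**Statistical hardness.** Our first result is a statistical counterpart of the NP-hardness theorem of [1]. All proofs are in the appendices.

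**Theorem 3.2 (Lower bounds).** *There is $c>0$ such that the following holds for all $m\ge1$ and $\varepsilon\le 1/3072$. Consider post-processors that succeed with probability at least $2/3$ for every $P$.*

1. *There is a binary L2D problem, maximizing accuracy under $m$ group-wise deferral budgets, for which a deterministic $\varepsilon$-solution requires $n\ge c\,\ell/\varepsilon^3$. For $m=1$, the constraint is $\Pr(\text{defer})\le1/2$.*
2. *Under demographic parity between two groups, a deterministic $\varepsilon$-solution can require $n\ge c/\varepsilon^3$.*
3. *Under $m$ group-wise budgets, a randomized $\varepsilon$-solution can require $n\ge c\,\ell/\varepsilon^2$.*

*The bounds remain true if the sample includes $Y$ and $M$.*

On the hard distributions for the first part, $\mathrm{OPT}_{\rm det}=\mathrm{OPT}_{\rm rand}$, and deferring by a fair coin is optimal. The whole difficulty is in finding a deterministic optimum.

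## 4 Repairing Rules under Wrongly Estimated Masses

The natural approach is to round light inputs at random and to solve a knapsack problem on the heavy ones. Independent rounding preserves all $m+1$ coordinates on atoms lighter than about $\varepsilon^2/\ell$. There can be $\ell/\varepsilon^2$ heavier atoms, and estimating their masses to total error $\varepsilon$ takes order $\ell/\varepsilon^4$ samples. The same calculation appears in [11].

With $\ell/\varepsilon^3$ samples, these masses have relative errors near $\sqrt\varepsilon$. A knapsack solution can correlate with the errors and miss its constraints by $\sqrt\varepsilon$. We could correct the estimates so that this solution is evaluated properly, but the true optimum might then look infeasible. We therefore correct the masses and the rule together.

Fix a finite set $B\subseteq\mathcal X$, estimated masses $q_x>0$ with $\sum_{x\in B}q_x\le2$, and weights $w:B\to[0,1]$. The weight $w(x)$ will measure the harm of randomizing at $x$. Write $\langle u\rangle=\sum_{x\in B}q_xu(x)$.

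A *model* is a pair $s=(\alpha,\rho)$, where $\alpha$ is a rule on $B$ and $\rho:B\times[d]\to[-\frac12,\frac12]$. We think of $\alpha(\cdot|x)$ as a belief about the optimal action at $x$. The number $\rho(x,a)$ is a guess of the relative error of $q_x$ in case that action is $a$. For a function $u$ on $B\times[d]$ and a deterministic rule $\pi$, put
$$\bar u(x)=\sum_a\alpha(a|x)u(x,a),\qquad u[\pi](x)=u(x,\pi(x)).$$

**The repair kernel.** The model replaces action $a$ by $b\ne a$ with probability
$$T_s(b|x,a)=\frac{\alpha(b|x)\,\big(\rho(x,b)-\rho(x,a)\big)_+}{1+\bar\rho(x)}.$$
Let $\tau_s(x,a)$ be the sum of these probabilities. It is at most $1$, because $(\rho(x,b)-\rho(x,a))_+\le1+\rho(x,b)$. We set $T_s(a|x,a)=1-\tau_s(x,a)$.

The repaired version of $\pi$ is the rule $(T_s\pi)(\cdot|x)=T_s(\cdot|x,\pi(x))$. Its *predicted performance* and its *repair cost* are
$$U_s(\pi)=\big\langle(1+\bar\rho)\,\psi(\cdot,T_s\pi)\big\rangle,\qquad c_s(\pi)=\big\langle w\,\tau_s[\pi]\big\rangle.$$
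Both can be computed without knowing the true masses.

**Theorem 4.1 (Repair theorem).** *Let $s\mapsto\pi_s$ be any map from models to deterministic rules on $B$, and put $f_s=T_s\pi_s$. From this map and $(q,w,\psi,\varepsilon)$ one can construct a list $\mathcal L$ of at most*
$$(8m+12)^{(2+\log d)/\varepsilon}$$
*models with the following property. Let $\pi^*$ be any deterministic rule, and let $\xi:B\to[-\frac12,\frac12]$ satisfy $\langle\xi^2\rangle\le\varepsilon$ and $\langle w|\xi|\rangle\le\varepsilon$. Put $W(f)=\langle(1+\xi)\psi(\cdot,f)\rangle$. Then some $s\in\mathcal L$ satisfies*
$$\|U_s(\pi^*)-W(\pi^*)\|\le19\varepsilon,\qquad c_s(\pi^*)\le44\varepsilon,\qquad\|U_s(\pi_s)-W(f_s)\|\le19\varepsilon.\tag{3}$$

Here $W$ is the performance under the true masses $q(1+\xi)$. The first two inequalities say that the unknown optimum remains available in the model, at a small repair cost. The third says that the model is accurate about the rule it selects, however that rule is chosen. The size of the list does not depend on $B$, so the whole list can be validated with $O(\ell\log d/\varepsilon^3)$ samples.

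## 5 Deterministic Post-Processing and its Statistical Generalization

We handle the inputs outside $B$ with the following lemma, which uses standard tools.

**Lemma 5.1.** *Let $N\ge C\ell\varepsilon^{-2}\min\{d^2,(\log d)/\varepsilon\}$. For i.i.d. inputs $X_1,\dots,X_N$, define*
$$R=\Big\{\tfrac1N\textstyle\sum_j\psi(X_j,a_j):a_1,\dots,a_N\in[d]\Big\}.$$
*For each fixed rule $f$, with probability at least $0.98$:*

1. *some $y\in R$ has $\|y-V(f)\|\le\varepsilon$, and*
2. *every $y\in R$ has $\mathbb E\min_a k\cdot\psi(X,a)\le k\cdot y+\varepsilon$ for all $\|k\|_1\le1$.*

*Given $y\in R$ with the second property, an algorithm using $O(\ell/\varepsilon^2)$ fresh inputs returns a uniform mixture $g$ of deterministic rules such that $\|V(g)-y\|\le2\varepsilon$ with probability at least $0.99$.*

Write $V_S(f)=\mathbb E[\mathbb 1\{X\in S\}\psi(X,f)]$. Each step below uses fresh data, and sample sizes are rounded up.

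---

**Algorithm 1: Finding a deterministic classifier and rejection function**

1. Draw $N_1=C\ell/\varepsilon^2$ inputs, and let $B$ be the set of observed values. Call the intervals that make up $[0,1]\setminus B$ the *cells*.
2. Draw $N_2=CN_1/\varepsilon$ inputs. For $x\in B$ seen $n_x$ times, set $q_x=(n_x+1)/(N_2+1)$ and $w(x)=\min\{1,q_x/\theta\}$, where $\theta=\varepsilon/\ell$.
3. Form the set $R$ of Lemma 5.1 for the embedding $\mathbb 1\{x\notin B\}\psi(x,a)$.
4. For a model $s$, let $(\pi_s,y_s)$ maximize $J^{22\varepsilon}(U_s(\pi)+y)$ over $y\in R$ and $\pi\in[d]^B$ with $c_s(\pi)\le44\varepsilon$. Build the list $\mathcal L$ of Theorem 4.1 for this map.
5. Draw $C(\ell+\log|\mathcal L|)/\varepsilon^2$ inputs and compute the empirical means $\hat V_B(f_s)$. Among the models with $\|\hat V_B(f_s)-U_s(\pi_s)\|\le21\varepsilon$, choose one that maximizes $J^{22\varepsilon}(U_s(\pi_s)+y_s)$. If there is none, return any deterministic rule.
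6. Compute the mixture $g$ of Lemma 5.1 for the target $y_s$ and the embedding of Step 3.
7. For each $x\in B$, draw $\hat\pi(x)$ from $f_s(\cdot|x)$. For each cell, draw one component of $g$ and use it throughout the cell. All draws are independent and are made once. Return $\hat\pi$.

---

Step 4 always has a candidate, since the rule $\pi(x)\in\arg\max_a\rho(x,a)$ has zero repair cost.

**Theorem 5.2 (Optimal sample complexity).** *For every $\psi$, $J$ and $P$, Algorithm 1 run at accuracy $\varepsilon/C$ uses*
$$n=O\Big(\frac{\log(m+1)\,\log d}{\varepsilon^3}\Big)$$
*inputs and returns a deterministic $\varepsilon$-solution with probability at least $0.9$. A randomized $\varepsilon$-solution can be found with the same probability from $O(d^2\log(m+1)/\varepsilon^2)$ inputs.*

Together with Theorem 3.2, this gives the worst-case sample complexities for fixed $d$, all $m\geq 1$ and all $\varepsilon\le1/3072$:
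$$n_{\rm det}=\Theta\Big(\frac{\log(m+1)}{\varepsilon^3}\Big),\qquad n_{\rm rand}=\Theta\Big(\frac{\log(m+1)}{\varepsilon^2}\Big).$$

**Confidence.** Run $O(\log(1/\beta))$ independent copies, and estimate their performance vectors within $\varepsilon$ on fresh data. Keep the copy whose estimate maximizes $J^{2\varepsilon}$. By (2), it is a $3\varepsilon$-solution with probability at least $1-\beta$.

**Estimated scores.** Suppose we have $\hat\psi$, with values in $[-1,1]$, and a known bound $\max_i\mathbb E\max_a|\hat\psi_i(X,a)-\psi_i(X,a)|\le\eta$. Replacing $\psi$ by $\hat\psi$ moves every performance vector by at most $\eta$. By (2), running the algorithm on $(\hat\psi,J^\eta)$ gives an $(\varepsilon+2\eta)$-solution of the true problem.

**Example 1 (L2D with equalized odds).** Let $A$ be the group attribute. Take as coordinates the accuracy and the probabilities $\Pr(\hat Y=1,Y=y,A=a)$ and $\Pr(Y=y,A=a)$, where $\hat Y$ is the system's final decision. Let $J$ be the accuracy when the ratios satisfy equalized odds, and $-\infty$ otherwise. If all denominators are at least $p\ge2\varepsilon$, then $O(\varepsilon^{-3})$ inputs give a deterministic system with violation $O(\varepsilon/p)$. Its accuracy is at most $\varepsilon$ below that of the best fair deterministic system. The denominators need not be known, and the tolerance may be zero.

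**Example 2 (Intersecting groups).** With $k$ binary attributes there are $3^k$ groups defined by conjunctions. A deferral budget on each of them is handled with $O(k/\varepsilon^3)$ inputs.

**Example 3 (Best possible derandomization).** Let $f$ be a given stochastic classifier, as in [4]. Use the embedding $(\psi(x,a)-\psi(x,f))/2$ and $J(y)=-\|y\|$. The output satisfies
$$\|V(\hat\pi)-V(f)\|\le\inf_\pi\|V(\pi)-V(f)\|+2\varepsilon.$$
It therefore approximates $f$ nearly as well as any deterministic classifier, whatever the sizes of the atoms.

For fixed $d$, exhaustive search implements Algorithm 1 in $(m+1)^{O(1/\varepsilon^2)}$ operations. We count arithmetic operations and evaluations of $\psi$ and $J^t$. For problem (1), $J^t$ is explicit. With few constraints, a simpler method is much faster.

**Theorem 5.3 (Fixed number of constraints).** *Fix $m$ and $d$. Each of the following can be found with probability at least $2/3$ in $\mathrm{poly}(1/\varepsilon)$ operations:*

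1. *a deterministic $\varepsilon$-solution, from $O(\varepsilon^{-3})$ inputs;*
2. *a randomized $\varepsilon$-solution that randomizes on at most $m+1$ points of $\mathcal X$, from $O(\varepsilon^{-2})$ inputs.*

Under a single budget, the entire factor $1/\varepsilon$ is thus paid for removing the coin flips at two inputs.

## 6 Conclusion

Requiring a multi-objective deferral system to be deterministic multiplies the worst-case sample complexity of post-processing by $\Theta(1/\varepsilon)$. For a fixed number of constraints, the computational obstacle identified in [1] disappears once slack is allowed, but this statistical cost remains. Our bounds concern the post-processing stage, and the cost of learning the scores is additional. We do not know whether the factor $\log d$ is necessary, or how fast a sample-optimal algorithm can be when $m$ grows.

## A Proof of Theorem 3.2

**Hidden signs.** Each construction contains pairs of atoms with masses $(1+\gamma\sigma_i)u$ and $(1-\gamma\sigma_i)u$, where $\gamma\le1/2$. The signs $\sigma_i$ are independent and uniform. The conditional law of $(Y,M)$ given $X$ does not depend on them, so labels carry no further information.

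The likelihood factorizes over pairs, so the signs remain independent given the data. One visit to pair $i$ contributes Kullback–Leibler divergence $\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$ between the two values of $\sigma_i$. The expected number of visits is $2un$. The mean absolute posterior bias equals the total variation distance between the two laws of the data. Pinsker's inequality therefore gives
$$\mathbb E\,\big|\mathbb E[\sigma_i\mid\text{data}]\big|\le\sqrt{3\gamma^2un}.\tag{4}$$

**Part 1.** Let
$$v=\lfloor\log_2(m+1)\rfloor,\qquad K=\Big\lfloor\frac1{48\varepsilon}\Big\rfloor\ge64,\qquad\gamma=\frac1{2K},\qquad u=\frac1{(2K+1)v}.$$
The domain has $v$ blocks. Each consists of $K$ pairs and one further atom of mass $u$, and so has mass $1/v$. The label is a fair coin independent of $X$, and $M=Y$. The accuracy of any system is then $\frac12+\frac12\Pr(\text{defer})$.

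For each nonempty $S\subseteq[v]$, require the deferred mass in the blocks of $S$ to be at most $|S|/(2v)$. This gives $2^v-1\le m$ constraints, and we repeat one if needed. Deferring exactly the heavier atom of each pair uses mass $K(1+\gamma)u=1/(2v)$ in every block. Hence $\mathrm{OPT}_{\rm det}=\mathrm{OPT}_{\rm rand}=3/4$.

Let $e_j$ be the deferred mass in block $j$ minus $1/(2v)$. For an $\varepsilon$-solution, the constraints give $\sum_j(e_j)_+\le\varepsilon$, and the objective gives $\sum_je_j\ge-2\varepsilon$. Thus
$$\textstyle\sum_j|e_j|\le4\varepsilon.\tag{5}$$

For a deterministic rule, let $b_i\in\{-1,0,1\}$ be the deferral indicator of the first atom of pair $i$ minus that of the second. Let $Z_j=\sum_i b_i\sigma_i$, summed over the pairs in block $j$. If $t_j$ atoms of that block are deferred, then
$$e_j=u\Big(t_j-K-\frac12+\frac{Z_j}{2K}\Big).$$
Since $t_j-K$ is an integer, $|e_j|\ge\frac u2(1-|Z_j|/K)$. So (5) implies
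$$\frac1{vK}\sum_j|Z_j|\ge1-8\varepsilon(2K+1)\ge\frac12.\tag{6}$$

Suppose $n\le vK^3/24$. Then the right side of (4) is at most $1/8$. Given the data and the learner's coins, the $b_i$ are fixed and $Z_j$ has variance at most $K$. Therefore $\mathbb E|Z_j|\le K/8+\sqrt K\le K/4$. By Markov's inequality, (6) has probability at most $1/2$. For some choice of signs, the learner thus succeeds with probability at most $1/2$. Finally, $vK^3=\Omega(\ell/\varepsilon^3)$.

**Part 2.** Take two equally likely groups and an expert who always answers $0$. Conditionally on group 1, the input is distributed as above with $v=1$, and $Y$ is a fair coin. Group 0 has two equally likely atoms, with labels $0$ and $1$. Require exact demographic parity, dividing the disparity by $2$ so that its embedding lies in $[-1,1]$.

Predicting correctly on group 0, and predicting $1$ exactly on the heavier atoms of the pairs in group 1, is feasible. It has the optimal accuracy $3/4$. A deterministic $\varepsilon$-solution must be correct on both atoms of group 0. Its positive rate in group 1 is therefore within $2\varepsilon$ of $1/2$. This gives (5) for the set of positive predictions, and the argument of Part 1 applies.

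**Part 3.** Let each of the $v$ blocks be a single pair, with $u=1/(2v)$ and $\gamma=128\varepsilon$. The label is a fair coin. The expert is always right on the first atom of a pair and always wrong on the second. Use the budgets $|S|/(4v)$, so that $\mathrm{OPT}_{\rm rand}=5/8$.

Let $z_j$ be the probability of deferring the first atom of block $j$, and put $e_j=z_j(1+\gamma\sigma_j)u-1/(4v)$. As before, an $\varepsilon$-solution satisfies (5). Guess $\sigma_j=1$ if $z_j<1/2$, and $\sigma_j=-1$ otherwise. A wrong guess forces $|e_j|\ge\gamma/(4v)$, so (5) implies that at least $7/8$ of the guesses are right.

If $n\le v/(96\gamma^2)$, then (4) bounds the expected fraction of right guesses by $9/16$. By Markov's inequality, the success probability is at most $9/14<2/3$. ∎

## B Proof of Theorem 4.1

We attach a few tests to each model and show that a failed test allows us to decrease a potential. The list consists of all models that are reachable in few updates.

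**Step (i): the error of the kernel.** Fix $x$, and abbreviate $\alpha_a=\alpha(a|x)$ and $\rho_a=\rho(x,a)$. Define
$$\varphi(x,a)=(1+\bar\rho(x))\sum_bT_s(b|x,a)\psi(x,b)-(1+\rho_a)\psi(x,a).$$
Substituting the kernel and using $\bar\rho-\rho_a=\sum_b\alpha_b(\rho_b-\rho_a)$ gives
$$\varphi(x,a)=\sum_b\alpha_b\big[(\rho_b-\rho_a)_+\psi(x,b)-(\rho_a-\rho_b)_+\psi(x,a)\big].$$
The bracket is antisymmetric in $(a,b)$, and its norm is at most $|\rho_a-\rho_b|\le1$. By Jensen's inequality, each coordinate of $\varphi$ therefore satisfies
$$\overline{\varphi_i}=0,\qquad|\varphi_i|\le1,\qquad\overline{\varphi_i^2}\le\sum_{a,b}\alpha_a\alpha_b(\rho_a-\rho_b)^2\le2\,\overline{\rho^2}.\tag{7}$$

**Step (ii): the list.** The *mass tests* of $s$ are the following functions $z(x,a)$, for $0\le i\le m$:
$$\pm\psi_i(x,a),\qquad\pm\psi_i(x,f_s),\qquad w(x)\operatorname{sign}\rho(x,a).$$
The *action tests* of $s$ are the following functions $u(x,a)$:
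$$\pm\varphi_i(x,a),\qquad\pm\rho(x,a)\psi_i(x,f_s),\qquad-w(x)|\rho(x,a)|.$$
All tests take values in $[-1,1]$. By (7), every action test has $\overline{u^2}\le2\,\overline{\rho^2}$.

There are two kinds of updates.

- A *mass update* replaces $\rho$ by $\rho-\frac\varepsilon2z$, clipped to $[-\frac12,\frac12]$, for a mass test $z$.
- An *action update* replaces $\alpha(a|x)$ by $\alpha(a|x)e^{u(x,a)}/\overline{e^u}(x)$, where $u$ is an action test or $u=-\rho^2$.

Each model has at most $8m+11$ updates. Start from uniform $\alpha$ and $\rho=0$. Let $\mathcal L$ contain all models reachable in at most $(2+\log d)/\varepsilon$ updates. This list has the claimed size and does not depend on $(\xi,\pi^*)$.

**Step (iii): some model passes all its tests.** Fix $(\xi,\pi^*)$. We claim that some $s\in\mathcal L$ satisfies
$$\big\langle(\rho[\pi^*]-\xi)\,z[\pi^*]\big\rangle\le\varepsilon\quad\text{for all its mass tests }z,\tag{8}$$
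$$\big\langle u[\pi^*]-\bar u\big\rangle\le18\varepsilon\quad\text{for all its action tests }u.\tag{9}$$
Consider the nonnegative potentials
$$D=\big\langle(\rho[\pi^*]-\xi)^2\big\rangle,\qquad H=-\sum_{x\in B}q_x\log\alpha(\pi^*(x)|x).$$
Initially, $D\le\varepsilon$ and $H\le2\log d$. Mass updates do not change $H$, and action updates do not change $D$. Since $e^t\le1+t+t^2$ on $[-1,1]$, we have $\log\overline{e^u}\le\bar u+\overline{u^2}$. An action update therefore decreases $H$ by at least
$$\big\langle u[\pi^*]-\bar u\big\rangle-\big\langle\overline{u^2}\big\rangle.\tag{10}$$

From the initial model, repeatedly apply the first of the following cases that holds.

*Case 1: (8) fails for some $z$.* Make the corresponding mass update. Clipping does not increase the distance to $\xi(x)$, and $\sum_x q_x\le2$. So $D$ decreases by at least $\varepsilon^2-2(\varepsilon/2)^2=\varepsilon^2/2$.

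In particular, $D\le\varepsilon$ throughout the process. By the triangle inequality, $\langle\rho[\pi^*]^2\rangle\le4\varepsilon$ throughout.

*Case 2: $\langle\overline{\rho^2}\rangle>8\varepsilon$.* Update with $u=-\rho^2$. Since $\rho^4\le\rho^2/4$, the quantity (10) is at least $\frac34\langle\overline{\rho^2}\rangle-4\varepsilon>2\varepsilon$.

*Case 3: (9) fails for some $u$.* Make the corresponding action update. Case 2 does not hold, so $\langle\overline{u^2}\rangle\le16\varepsilon$, and (10) again exceeds $2\varepsilon$.

There can be at most $2/\varepsilon$ mass updates and $(\log d)/\varepsilon$ action updates. The process thus stops at a model in $\mathcal L$ that satisfies (8) and (9).

**Step (iv): the three inequalities.** For this model,
$$U_s(\pi^*)-W(\pi^*)=\big\langle\varphi[\pi^*]\big\rangle+\big\langle(\rho[\pi^*]-\xi)\,\psi[\pi^*]\big\rangle.$$
Since $\bar\varphi=0$, the tests $\pm\varphi_i$ and $\pm\psi_i$ bound the norm by $18\varepsilon+\varepsilon$. Similarly,
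$$U_s(\pi_s)-W(f_s)=\big\langle(\bar\rho-\rho[\pi^*])\,\psi(\cdot,f_s)\big\rangle+\big\langle(\rho[\pi^*]-\xi)\,\psi(\cdot,f_s)\big\rangle,$$
and the tests involving $f_s$ bound the norm by $18\varepsilon+\varepsilon$.

The last mass test gives $\langle w|\rho[\pi^*]|\rangle\le\langle w|\xi|\rangle+\varepsilon\le2\varepsilon$. The last action test then gives $\langle w\overline{|\rho|}\rangle\le20\varepsilon$. Since $1+\bar\rho\ge\frac12$, we have $\tau_s\le2(|\rho|+\overline{|\rho|})$. Hence $c_s(\pi^*)\le44\varepsilon$. ∎

## C Proof of Lemma 5.1

**First property.** Draw $a_j$ from $f(\cdot|X_j)$. The resulting point of $R$ is an average of i.i.d. bounded vectors with mean $V(f)$. By Hoeffding's inequality and a union bound, it is within $\varepsilon$ of $V(f)$ with probability at least $0.99$.

**Second property.** Put $F_k(x)=\min_ak\cdot\psi(x,a)$. Every $y\in R$ has $k\cdot y\ge\frac1N\sum_jF_k(X_j)$. It is therefore enough to show that
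$$\sup_{\|k\|_1\le1}\Big(\mathbb EF_k(X)-\tfrac1N\textstyle\sum_jF_k(X_j)\Big)\le\varepsilon$$
with probability at least $0.99$. The supremum is nonnegative, as $F_0=0$. By symmetrization and Markov's inequality, it suffices to bound the Rademacher complexity of $\{F_k\}$ by $\varepsilon/200$. We give one bound for each term of the minimum in $N$.

For each $a$, the class $\{k\cdot\psi(\cdot,a)\}$ has complexity at most $\sqrt{2\ell/N}$, by Massart's lemma. The identity $\min(t,t')=(t+t'-|t-t'|)/2$ and the contraction inequality show that complexity is subadditive under minima. This gives the bound $d\sqrt{2\ell/N}$.

For the second bound, write $k$ as the mean of a random signed coordinate vector, and let $k'$ be the average of $t$ independent copies. For every $x$, the sub-Gaussian maximal inequality gives
$$\mathbb E\big(F_k(x)-F_{k'}(x)\big)^2\le\mathbb E\max_a\big((k-k')\cdot\psi(x,a)\big)^2=O\Big(\frac{\log d}{t}\Big).$$
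There are at most $(2m+2)^t$ values of $k'$. So the empirical $L_2$ covering numbers at scale $\zeta\le1$ have logarithm $O(\ell\log d/\zeta^2)$. Dudley's integral, truncated at a small multiple of $\varepsilon$, bounds the complexity by
$$\varepsilon/400+O\big(\sqrt{\ell\log d/N}\,\log(1/\varepsilon)\big).$$
This suffices because $\log^2(1/\varepsilon)=O(1/\varepsilon)$.

**Reaching the target.** Run exponential weights [17] for $T=C\ell/\varepsilon^2$ rounds, with the $2m+2$ signed coordinate vectors as experts. Let $k_t$ be their weighted mean in round $t$, and let $g_t(x)$ be the first minimizer of $k_t\cdot\psi(x,a)$. Draw a fresh input $X'_t$ and set $z_t=\psi(X'_t,g_t(X'_t))-y$. Each expert gains its inner product with $z_t$, which lies in $[-2,2]$. The regret bound states that
$$\Big\|\sum_tz_t\Big\|\le\sum_tk_t\cdot z_t+O(\sqrt{T\ell}).$$
Given the past, $z_t$ has mean $V(g_t)-y$, and $k_t\cdot z_t$ has mean at most $\varepsilon$ by the second property. Apply Azuma's inequality to $\sum_tk_t\cdot z_t$ and to each coordinate of $\sum_tz_t$. With probability at least $0.99$, the uniform mixture $g$ of the $g_t$ satisfies
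$$\|V(g)-y\|\le\varepsilon+O(\sqrt{\ell/T})\le2\varepsilon.\qquad∎$$

## D Proof of Theorem 5.2

We show that Algorithm 1 returns an $O(\varepsilon)$-solution, with an absolute constant. Rescaling $\varepsilon$ then gives the theorem. Since $\log|\mathcal L|=O(\ell\log d/\varepsilon)$, every step uses $O(\ell\log d/\varepsilon^3)$ inputs.

**Step (i): a comparator.** Take a maximizing sequence of deterministic rules, and pass to a subsequence whose performance vectors converge. A sufficiently late term $\pi^*$ has its vector within $\varepsilon$ of all later ones. Thus
$$J^\varepsilon(V(\pi^*))\ge\mathrm{OPT}_{\rm det}.\tag{11}$$
The rule $\pi^*$ does not depend on the data.

**Step (ii): the cells.** This argument is from [11]. The expectation of $\sum_IP(I)^2$, summed over cells, is the probability that two fresh inputs fall in the same cell. In that event they are adjacent when all $N_1+2$ points are sorted with random tie-breaking. Adjacency has probability $2/(N_1+2)$. By Markov's inequality, with probability at least $0.99$,
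$$\textstyle\sum_IP(I)^2\le\varepsilon^2/\ell.\tag{12}$$

**Step (iii): the masses.** Condition on $B$ and put $p_x=P(\{x\})$. Since $|B|\le N_1\le N_2$, we have $\sum_xq_x\le2$. The count $n_x$ is binomial, so $p_x\,\mathbb E[1/q_x]=1-(1-p_x)^{N_2+1}\le1$. Expanding the squares gives
$$\mathbb E\frac{(p_x-q_x)^2}{q_x}\le\mathbb Eq_x-p_x\le\frac1{N_2+1},\qquad\mathbb E(p_x-q_x)^2\le\frac{N_2p_x+1}{(N_2+1)^2}.$$
The sums of these bounds over $B$ are at most $N_1/N_2$ and $2/N_2$. Hence, with probability at least $0.98$,
$$\sum_{x\in B}\frac{(p_x-q_x)^2}{q_x}\le\varepsilon,\qquad\sum_{x\in B}(p_x-q_x)^2\le\frac{\theta\varepsilon^2}2.\tag{13}$$

Let $\xi(x)$ be $p_x/q_x-1$ clipped to $[-\frac12,\frac12]$. The first bound gives $\langle\xi^2\rangle\le\varepsilon$. Since $\sum_x w(x)^2\le\sum_x w(x)\le2/\theta$, the second bound and Cauchy–Schwarz give $\langle w|\xi|\rangle\le\varepsilon$. So Theorem 4.1 applies to $(\xi,\pi^*)$.

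Clipping changes a number $t$ by $(|t|-\frac12)_+\le t^2/2$. Thus $\sum_x|p_x-q_x(1+\xi(x))|\le\varepsilon$, and
$$\|W(f)-V_B(f)\|\le\varepsilon\quad\text{for every rule }f.\tag{14}$$

**Step (iv): the chosen model.** With probability at least $0.98$, both properties of Lemma 5.1 hold in Step 3 for $\pi^*$. In particular, some $y^*\in R$ has $\|y^*-V_{B^c}(\pi^*)\|\le\varepsilon$.

Let $s^*\in\mathcal L$ satisfy (3). Then $(\pi^*,y^*)$ is a candidate in Step 4 for $s^*$, and
$$\|U_{s^*}(\pi^*)+y^*-V(\pi^*)\|\le21\varepsilon.$$
By (2) and (11), the maximum in Step 4 for $s^*$ is at least $\mathrm{OPT}_{\rm det}$.

The list is fixed before Step 5 draws its data. By Hoeffding's inequality, with probability at least $0.99$ we have $\|\hat V_B(f_s)-V_B(f_s)\|\le\varepsilon$ for all $s\in\mathcal L$. Then $s^*$ passes the check of Step 5, by (3) and (14). The chosen model $s$ therefore satisfies
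$$J^{22\varepsilon}(U_s(\pi_s)+y_s)\ge\mathrm{OPT}_{\rm det},\qquad\|V_B(f_s)-U_s(\pi_s)\|\le22\varepsilon,\qquad c_s(\pi_s)\le44\varepsilon.\tag{15}$$
With probability at least $0.99$, Step 6 also gives $\|V_{B^c}(g)-y_s\|\le2\varepsilon$.

**Step (v): rounding.** Condition on everything before Step 7. Put $\tau_x=\tau_s(x,\pi_s(x))$, which is the probability that $\hat\pi(x)\ne\pi_s(x)$. The vector $W(\hat\pi)-W(f_s)$ is the sum of the independent centered vectors
$$\Delta_x=q_x(1+\xi(x))\big(\psi(x,\hat\pi(x))-\psi(x,f_s)\big),\qquad x\in B.$$
We bound the rounding error in three parts.

- *Atoms with $q_x>\theta$.* Here $w(x)=1$. Comparing both terms with $\psi(x,\pi_s(x))$ gives $\mathbb E\|\Delta_x\|\le6q_x\tau_x$. These bounds sum to at most $6c_s(\pi_s)=O(\varepsilon)$, and we apply Markov's inequality.
- *Atoms with $q_x\le\theta$.* Each coordinate of $\Delta_x$ is bounded by $3\theta=3\varepsilon/\ell$. Its variance is at most $9q_x^2\tau_x=9\theta q_xw(x)\tau_x$. The total variance is at most $9\theta c_s(\pi_s)=O(\varepsilon^2/\ell)$. We apply Bernstein's inequality and a union bound over the $2m+2=e^\ell$ signed coordinates.
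- *Cells.* The vector $V_{B^c}(\hat\pi)-V_{B^c}(g)$ is a sum of independent centered terms, one per cell, with norms at most $2P(I)$. We apply Hoeffding's inequality with (12) and the same union bound.

Each part is $O(\varepsilon)$ with probability at least $0.99$. Together with (14) and (15), this gives
$$\|V(\hat\pi)-U_s(\pi_s)-y_s\|=O(\varepsilon).$$
By (2), $\hat\pi$ is a deterministic $O(\varepsilon)$-solution. The failure probabilities sum to at most $0.1$.

**Randomized rules.** Choose a randomized comparator as in Step (i), and form $R$ for the full embedding $\psi$. Let $y\in R$ maximize $J^{2\varepsilon}$. By Lemma 5.1 and (2), $J^{2\varepsilon}(y)\ge\mathrm{OPT}_{\rm rand}$, and the mixture $g$ for this target is a $4\varepsilon$-solution. This holds with probability at least $0.97$. ∎

## E Proof of Theorem 5.3

In this appendix, constants may depend on $m$ and $d$.

**Part 1.** Run Steps 1 and 2 of Algorithm 1, and assume (12) and (13). In particular, $\sum_{x\in B}(p_x-q_x)^2\le\varepsilon^3$. Let $B_0=\{x\in B:q_x>\varepsilon\}$. Then $|B_0|\le2/\varepsilon$, so Cauchy–Schwarz gives $\sum_{x\in B_0}|p_x-q_x|\le2\varepsilon$.

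*Optimization.* Form $R$ from $N=O(\varepsilon^{-2})$ inputs, for the embedding $\mathbb 1\{x\notin B_0\}\psi$. Each vector
$$\sum_{x\in B_0}q_x\psi(x,\pi(x))+y,\qquad y\in R,$$
is a sum of $N'=|B_0|+N$ terms, each chosen from $d$ options. Round every option to the grid $(\varepsilon/N')\mathbb Z^{m+1}$. The partial sums take $O((N'/\varepsilon)^{m+1})$ values. Dynamic programming therefore lists all rounded totals, each with a witness $(\pi,y)$, in polynomial time.

By Lemma 5.1, one total is within $4\varepsilon$ of $V(\pi^*)$, where $\pi^*$ is the comparator in (11). So the total $z$ that maximizes $J^{5\varepsilon}$ has $J^{5\varepsilon}(z)\ge\mathrm{OPT}_{\rm det}$. Let $(\pi,y)$ be its witness, and compute the mixture $g$ for $y$. The rule that follows $\pi$ on $B_0$ and $g$ elsewhere has its performance vector within $5\varepsilon$ of $z$.

*Rounding.* Round $g$ on the cells as in Step 7, at a cost of $O(\varepsilon)$. On $B\setminus B_0$, repeat the following while more than $m+1$ atoms are randomized.

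Choose $m+2$ randomized atoms, and two actions of positive probability at each. Shifting probability between these actions gives $m+2$ parameters. Some nonzero shift therefore preserves the $m+1$ coordinates of $\sum_xq_x\psi(x,g)$. Move forward or backward along this shift until a probability reaches zero, choosing the direction at random so that the mean step is zero. A probability that reaches zero stays there, so there are at most $d|B|$ steps.

A step changes $\sum_xp_x\psi_i(x,g)$ by $\sum_x(p_x-q_x)\,\Delta\psi_i(x,g)$, where $\Delta$ denotes the increment. This sum has at most $m+2$ nonzero terms. Each $\psi_i(x,g)$ is a martingale in $[-1,1]$, so its squared increments have total expectation at most $1$. By Cauchy–Schwarz and the orthogonality of martingale increments, the total change has second moment at most
$$(m+2)\sum_{x\in B}(p_x-q_x)^2=O(\varepsilon^2).\tag{16}$$
With probability at least $0.99$, all coordinates thus change by $O(\varepsilon)$.

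At most $m+1$ atoms remain randomized, and each has $p_x\le q_x+\varepsilon^{3/2}\le2\varepsilon$. Fixing their actions arbitrarily costs $O(\varepsilon)$. By (2), the result is a deterministic $O(\varepsilon)$-solution. The total failure probability is below $1/3$.

**Part 2.** Use a randomized comparator, set $B_0=\emptyset$, and omit the final fixing of the last $m+1$ atoms. The estimated masses now enter only through (16). By Step (iii) of Appendix D, that bound holds with probability at least $0.99$ already for $N_2=CN_1=O(\varepsilon^{-2})$. Rescaling $\varepsilon$ completes both parts. ∎
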